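# Subspace Thresholding Pursuit versus ℓ₁ Minimization: Second-Order Thresholds for Constant Amplitude Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Subspace thresholding pursuit (STP) adds a hard thresholding step of weight $\mu$ to subspace pursuit (SP). In simulations it beats $\ell_1$ minimization on constant amplitude signals when the undersampling ratio is small. We ask whether this advantage survives as the ratio tends to zero, and whether the added step is its cause. For Gaussian matrices we prove that it survives: STP with any fixed weight needs at least $(1.34\ldots+o(1))\,s\sqrt{\ln(N/s)}$ fewer measurements than $\ell_1$ minimization. However, SP and hard thresholding pursuit achieve this saving too. The constant comes from the root $0.6823\ldots$ of $p^3+p=1$, and it is exact for these two algorithms under any fixed cap on the number of iterations. The added step improves the constant if and only if $0.6823\ldots<\mu<1$. For fixed sparsity we find the limiting exact reconstruction rate with no cap on the iterations. Finally, we show that CoSaMP also crosses the $\ell_1$ threshold.

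## I. Introduction

In compressed sensing, an $s$-sparse signal $x\in\mathbb R^N$ is to be reconstructed from $y=\Phi x$, where $\Phi\in\mathbb R^{m\times N}$ and $m\ll N$. Searching for the sparsest solution is intractable in general, and the usual benchmark is $\ell_1$ minimization:
$$\min\|h\|_1\quad\text{s.t.}\quad \Phi h=y.\tag{1}$$
For a Gaussian matrix, (1) has a sharp phase transition, the Donoho–Tanner curve. It lies at $m\sim2s\ln(N/s)$ when $s/N\to0$ [2], [3].

Iterative greedy algorithms are cheaper alternatives. They include subspace pursuit (SP) [4], compressive sampling matching pursuit (CoSaMP) [5] and hard thresholding pursuit (HTP) [6]. Song, Xia and Liu [1] obtained subspace thresholding pursuit (STP) by inserting a hard thresholding step of weight $\mu$ into SP.

On the theoretical side, these algorithms are usually analyzed through the restricted isometry property. The resulting conditions are far from the Donoho–Tanner curve. For example, the condition for SP evaluated in [7] requires $m>3124s$. Cartis and Thompson [8] obtained better sufficient conditions for iterative hard thresholding by using the independence of $x$ and $\Phi$. Precise thresholds are available for approximate message passing, which can beat (1) with nonconvex shrinkage [9] and whose leading constant at sublinear sparsity is studied in [10]. Those results rely on the Onsager correction, which the greedy algorithms lack. Lattice reduction can also beat (1), by exploiting a discrete alphabet [11]. We know of no earlier proof that SP, HTP, CoSaMP or STP crosses the Donoho–Tanner curve on constant amplitude signals, and of no second-order threshold for any of them.

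On the empirical side, the standard test uses constant amplitude signals with random signs (CARS signals) [12], [13]. In [12], even the tuned greedy algorithms stay below the $\ell_1$ curve. STP is presented in [1] as the first exception. With a $100\times3000$ matrix its critical sparsity is 11 at $\mu=2.5$, against 9 for $\ell_1$ minimization, 6 for HTP and 5 for SP. Its relative advantage is reported to grow as $m/N$ decreases.

This suggests a question. *Does STP beat $\ell_1$ minimization on CARS signals as $m/N\to0$, and is the added step responsible?* The algorithms concerned all turn out to have the leading term $2s\ln(N/s)$, so the answer lies in the next term. We show that STP does win, by order $s\sqrt{\ln(N/s)}$ measurements, but that SP and HTP win too. We also determine exactly which weights make STP better than SP at this order.

The proofs use Gaussian conditioning, as in [14], [15], and a first moment count of well-fitting supports, as in [16]. The main new step describes the Gram matrix of every set of wrong columns that can be selected. This lets us follow the least squares steps without fresh measurements.

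*Notations.* For an index set $G$, $\overline G$ is its complement, $h_G$ is the restriction of a vector $h$, and $\Phi_G$ is the column submatrix. Restrictions are padded with zeros when needed. The columns of $\Phi$ are $\varphi_j$, its transpose is $\Phi^*$, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\omega(h)=\Phi^*(y-\Phi h)$, and $\mathrm{LS}(G)$ is the minimizer of $\|y-\Phi h\|$ over $h$ supported on $G$. The standard normal distribution function is $\Psi$.

The model is that of the simulations in [1]. The entries of $\Phi$ are independent $\mathcal N(0,1/m)$. The signal is independent of $\Phi$, has support $S$ with $|S|=s$, and has nonzero entries of equal magnitude. Put $L=\ln(N/s)$ and define $t>0$ by $2\Psi(-t)=s/N$, so that $t^2=2L-\ln L+O(1)$. We consider sequences of dimensions with
$$N/s\to\infty,\qquad \sqrt{m/s}=t-z+o(1),\tag{2}$$
where $z\in\mathbb R$ is fixed. The second condition says that
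$$m=st^2-(2\sqrt2\,z+o(1))\,s\sqrt L.\tag{3}$$

Section II describes the algorithms and states the main theorems. Section III compares the thresholds and explains their origin. Section IV treats CoSaMP, and Section V concludes. The proofs are in the appendix.

## II. Algorithm Description and Theoretical Analyses

### A. Algorithm Description

All algorithms start from $S^0=\emptyset$ and $x^0=0$. A *top-$k$ set* of a vector consists of the indices of $k$ entries of largest magnitude. Ties are broken by a fixed rule.

**Algorithm 1 (STP with weight $\mu\ge0$ [1]).** For $n=1,2,\ldots$:

1. Let $\Delta S$ be a top-$s$ set of $\omega(x^{n-1})$.
2. Put $\tilde S^n=S^{n-1}\cup\Delta S$.
3. Put $\tilde x^n=\mathrm{LS}(\tilde S^n)$.
4. Let $U^n$ be a top-$s$ set of $\tilde x^n$.
5. Put $u^n=(\tilde x^n)_{U^n}$.
6. Let $S^n$ be a top-$s$ set of $u^n+\mu\,\omega(u^n)$.
7. Put $x^n=\mathrm{LS}(S^n)$.

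SP takes $S^n=U^n$ in step 6, and we treat it as the case $\mu=0$. HTP lets $S^n$ be a top-$s$ set of $x^{n-1}+\omega(x^{n-1})$ and puts $x^n=\mathrm{LS}(S^n)$. None of these algorithms uses the fact that the amplitudes are equal.

### B. The Theoretical Guarantee

Let $p_3=0.6823\ldots$ and $p_4=0.7244\ldots$ be the positive roots of $p^3+p=1$ and $p^4+p=1$. Define
$$R(p)=\sqrt{\frac p{1+p^2}},\qquad b(\mu)=\sup\Big\{p\in(0,1):R(p)<\mu<\frac{R(p)}p\Big\},\tag{4}$$
with $b(0)=0$. On $(0,1]$, $R(p)$ increases and $R(p)/p$ decreases. Moreover $R(p_3)=p_3$.

When $s\to\infty$, *with high probability* means with probability $1-o(1/s)$. We say that a greedy algorithm

- *succeeds* if, with high probability, $x^n=x$ for all $n\ge4+\log_2s$;
- *stalls* if, for every fixed $n_{\max}$, with high probability $\|x^n-x\|^2>\frac23\|x\|^2$ for all $n\le n_{\max}$.

A fixed cap $n_{\max}$ is also used in the simulations of [1] and [12].

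**Theorem 1.** *Assume (2) and $s\to\infty$. Fix $\mu\ge0$ and put $p=\Psi(z)$.*

1. *With high probability, $x$ is the unique solution of (1) if $p<1/2$, and is not a solution of (1) if $p>1/2$.*
2. *SP and HTP succeed if $p<p_3$ and stall if $p>p_3$.*
3. *STP succeeds if $p<\max\{p_3,\min\{b(\mu),p_4\}\}$ and stalls if $p>\max\{p_3,b(\mu)\}$.*

The proof is in Appendix B.

We have $b(\mu)>p_3$ exactly when $p_3<\mu<1$. Hence **STP has a better second-order threshold than SP if and only if $p_3<\mu<1$.** The two bounds in part 3 coincide unless $\mu$ lies between $R(p_4)=0.689\ldots$ and $R(p_4)/p_4=0.951\ldots$.

The theorem also gives a statement at a fixed undersampling ratio.

**Corollary 1.** *Fix $\mu\ge0$ and $0<z<\Psi^{-1}(p_3)=0.474\ldots$. There is $\varepsilon_0>0$ with the following property. Let $0<\varepsilon<\varepsilon_0$, $s=\lfloor\varepsilon N\rfloor$ and $m=\lceil s(t-z)^2\rceil$. Then, with probability tending to one as $N\to\infty$, SP, HTP and STP reconstruct $x$ exactly and $\ell_1$ minimization does not.*

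*Proof.* Otherwise there are $\varepsilon_i\to0$ and dimensions $N_i$ with $s_i\ge i$ at which the exceptional probability exceeds $1/s_i$. This sequence satisfies (2), which contradicts Theorem 1. ∎

### C. The number of iterations

The negative statements in Theorem 1 involve a cap because $o(s)$ indices may behave exceptionally in each iteration. For fixed $s$ there are no such indices. We can then remove the cap and compute the whole limiting curve of the exact reconstruction rate.

**Theorem 2.** *Assume (2) with $s$ fixed, and let $Y\sim\mathcal N(0,I-\frac1{2s}\mathbf 1\mathbf 1^*)$ in $\mathbb R^s$. For SP, for HTP, and for STP with fixed $\mu\notin(p_3,1)$,*
$$\mathbb P(x^n=x\text{ for some }n)\to\mathbb P\big(\#\{j:Y_j<z\}<p_3s\big).$$
*The success probability of $\ell_1$ minimization tends to $\Psi(-z\sqrt{2s})$.*

The proof is in Appendix C. As $s$ grows, these two curves become step functions, with jumps at $z=\Psi^{-1}(p_3)$ and $z=0$ respectively.

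## III. Comparisons and Discussions

Table I collects the thresholds. Its last row comes from Section IV.

**Table I. Second-order thresholds for CARS signals**

| Algorithm | Critical $p$ | Critical $z$ | Saving over $\ell_1$, in units of $s\sqrt L$ |
|---|---|---|---|
| $\ell_1$ minimization | $1/2$ | $0$ | $0$ |
| SP, HTP | $0.682\ldots$ | $0.474\ldots$ | $1.34\ldots$ |
| STP, $\mu\le p_3$ or $\mu\ge1$ | $0.682\ldots$ | $0.474\ldots$ | $1.34\ldots$ |
| STP, $0.69\le\mu\le0.95$ | $\ge0.724$ | $\ge0.596$ | $\ge1.68$ |
| CoSaMP | $\ge0.801$ | $\ge0.848$ | $\ge2.39$ |

The number $p=\Psi(z)$ is the fraction of $S$ missed by the first identification step. The wrong columns chosen instead all correlate with $y$, so least squares uses them to imitate part of the missing signal. In units of the signal amplitude, a missed column then has correlation $1/(1+p^2)$ with the residual. The best unused wrong columns have correlation $R(p)$. The missed columns win exactly when $p^3+p<1$.

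Suppose now that they lose. The selected correct columns have coefficient $1/(1+p^2)$ and the selected wrong ones have coefficient $p/(1+p^2)$. Step 6 can therefore act in three ways.

- If $\mu<R(p)$, it changes almost nothing.
- If $\mu>R(p)/p$, it discards the whole support. The next iteration restores that support, so there is no progress.
- In between, it keeps the correct columns and replaces the wrong ones. The replacements were chosen against the residual and imitate the missing signal less well. The missed columns then win if $p^4+p<1$.

The best asymptotic weights are thus neither $\mu=1$, which optimizes the restricted isometry bound of [1], nor $\mu=2.5$, which is best in its CARS experiments at small $m/N$. This does not contradict the experiments. There $t$ is about 3 or less, while our proofs neglect terms of order $1/t$. We do not estimate $\varepsilon_0$, and it may be very small.

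## IV. Some Extended Study

The same method applies to CoSaMP with an integer parameter $\alpha\ge2$. This algorithm takes a top-$\alpha s$ set in step 1, and replaces steps 6 and 7 by $S^n=U^n$ and $x^n=u^n$. The original version [5] has $\alpha=2$.

**Theorem 3.** *Assume (2) and $s\to\infty$, and put $p=\Psi(z)$. CoSaMP with fixed $\alpha$ succeeds if*
$$(1-p)\big(1+2(\alpha-1)p\big)>p^3.$$

The proof is in Appendix D. For $\alpha=2$ the condition is $p<0.8019\ldots$. So CoSaMP is asymptotically better than SP, which reverses the order observed in [12]. Any fixed $z$ satisfies the condition once $\alpha$ is large. Hence the saving over $\ell_1$ minimization can be any constant multiple of $s\sqrt L$.

## V. Conclusion

On CARS signals, STP crosses the Donoho–Tanner curve at all sufficiently small undersampling ratios, and so do SP, HTP and CoSaMP. The added step of STP gives a further second-order gain exactly when $p_3<\mu<1$. We have not determined the exact threshold of CoSaMP, or that of STP for $0.689\ldots<\mu<0.951\ldots$. It also remains open whether the iteration cap can be removed for arbitrary growth of $s$.

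## Appendix

By scaling and changing signs of columns, we take $x_j=s^{-1/2}$ on $S$. We set $\alpha=1$ except for CoSaMP, and $K=\alpha+4$. Unless stated otherwise, $s$ may be bounded or unbounded. By (2), $s=o(m)$ and $sL=m/2+o(m)$. An event has *overwhelming probability* if its probability is $1-e^{-\Omega(m)}$.

### A. Some technical lemmas

We use two elementary bounds:
$$\Psi(-u-u')\le e^{-uu'}\Psi(-u)\qquad(u,u'\ge0),\tag{5}$$
$$\binom Nk\le e^{kL+s}=\exp\Big(\frac ks\cdot\frac m2+o(m)\Big)\qquad(k\le Ks).\tag{6}$$

Let $X$ be a $d\times k$ matrix with independent $\mathcal N(0,1/m)$ entries and singular values $\sigma_1\ge\sigma_2\ge\cdots$. For $d\ge k$, all singular values lie between $(\sqrt d-\sqrt k)/\sqrt m-u$ and $(\sqrt d+\sqrt k)/\sqrt m+u$, except with probability $2e^{-mu^2/2}$ [17, Theorem II.13]. For fixed $\epsilon\in(0,1)$ and large $m$, this gives
$$\mathbb P(\|X^*X-I\|>\epsilon)\le e^{-m\epsilon^2/20}\quad\text{if }k=O(s),\ d=m-O(s).\tag{7}$$
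If $d,k=O(s)$, then $(\sigma_1^2+\sigma_2^2)^{1/2}$ has mean $o(1)$ and is 1-Lipschitz in the Frobenius norm. Gaussian concentration gives, uniformly for bounded $u$,
$$\mathbb P(\sigma_1^2+\sigma_2^2\ge u)\le e^{-mu/2+o(m)}\quad\text{if }d,k=O(s).\tag{8}$$

**Lemma 1.** *There is a constant $C=C(K)$ such that, for any fixed $\epsilon\in(0,1)$, the following hold with overwhelming probability.*

1. *$C^{-1}\|h\|\le\|\Phi h\|\le C\|h\|$ for all $Ks$-sparse $h$.*
2. *$\|\Phi_G^*\Phi_G-I\|\le\epsilon$ whenever $|G\setminus S|\le\epsilon^2s/20$.*
3. *For every unit $v\in\mathbb R^m$ there is a set $H$ of size $Ks$ with $\sum_{j\in H}(s^{-1/2}-|\langle\varphi_j,v\rangle|)_+^2\le\epsilon$.*

*Proof.* The upper bound in part 1, with some constant $C_0$, follows from (6) and the singular value bound. For a fixed unit $h$ and $u<1$, the chi-square Chernoff bound gives $\mathbb P(\|\Phi h\|\le u)\le(u\sqrt e)^m$. Take a $u/(2C_0)$-net of the unit sphere of each support of size $Ks$. Together the nets have at most $\exp(Km/2+o(m))$ points. For a small constant $u$, a union bound gives the lower bound $u/2$.

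Part 2 follows from (6) and (7).

For part 3, fix a small $\eta>0$. For fixed $v$, the number of $j$ with $\sqrt m|\langle\varphi_j,v\rangle|\ge(1-\eta)t$ is binomial. By (5), its mean $\bar n$ is at least $se^{\eta(1-\eta)t^2}$, so $\bar n/m\to\infty$. The number is below $Ks$ with probability at most $e^{-\bar n/8}$. This allows a union bound over an $\eta$-net of the sphere in $\mathbb R^m$ with at most $(3/\eta)^m$ points. For general $v$, use the set $H$ of the nearest net point. By part 1, the square root of the sum is at most $(\sqrt K+C)\eta+o(1)$. ∎

Let $T$ be the top-$\alpha s$ set of $\Phi^*y$, which is the first set that each algorithm selects. Put
$$A=S\cap T,\quad B=S\setminus T,\quad F=T\setminus S,\quad J=S\cup F.$$
Let $\hat y=y/\|y\|$ and $\theta=\min_{j\in T}\sqrt m|\langle\varphi_j,\hat y\rangle|$. Give each $j\in S$ the sign $+$, and each $j\in F$ the sign of $\langle\varphi_j,y\rangle$. For a set $G$ of signed indices, $e_G$ is the vector supported on $G$ whose entries have these signs and magnitude $s^{-1/2}$. Thus $x=e_S$.

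**Lemma 2 (The first identification).** *Fix $\epsilon>0$.*

1. *With overwhelming probability, $\theta\ge t-1$ and $\|\Phi_J^*\Phi_J-\Gamma\|\le\epsilon$, where $\Gamma=I+e_Je_J^*-xx^*$.*
2. *If $s\to\infty$, then $\big||B|/s-\Psi(z)\big|\le\epsilon$ with probability $1-e^{-\Omega(s)}$.*
3. *If $s$ is fixed, then $|B|$ converges in law to $\#\{j:Y_j<z\}$.*

*Proof.* Realize the matrix as $\Phi=yx^*+Z(I-xx^*)$, where $Z$ is a copy of $\Phi$ independent of $y$. Then $g=\sqrt mZ^*\hat y$ is standard Gaussian and independent of $y$. Let $\bar g$ be its average over $S$, and let $a=\sqrt{m/s}\,\|y\|$. The *scores* are
$$\sqrt m\langle\varphi_j,\hat y\rangle=\begin{cases}a+g_j-\bar g,&j\in S,\\ g_j,&j\notin S.\end{cases}\tag{9}$$
Fix $\eta\in(0,1)$. By (5), the expected number of $j\notin S$ with $|g_j|>t-\eta$ is at least $(1-o(1))se^{\eta(t-\eta)}\gg m$. So, with overwhelming probability,
$$\#\{j\notin S:|g_j|>t-\eta\}\ge4m,\qquad\text{and hence}\qquad\theta\ge t-\eta.\tag{10}$$

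The estimates in this paragraph also hold with overwhelming probability. By (9), $\|\Phi_S^*\hat y-x\|\le|\|y\|-1|+\|g_S\|/\sqrt m\le\eta$. By (6) and (8), $\|\Phi_F^*\hat y\|^2\le|F|/s+\eta$. By (10), every entry of $\Phi_F^*\hat y$ has magnitude at least $(1-o(1))s^{-1/2}$. Expanding the square gives $\|\Phi_F^*\hat y-e_F\|^2\le\eta+o(1)$. Next, with $P=I-\hat y\hat y^*$,
$$\Phi_J^*\Phi_J=(\Phi_J^*\hat y)(\Phi_J^*\hat y)^*+(I-xx^*)Z_J^*PZ_J(I-xx^*).$$
The pair $(y,g)$ determines $J$. Given this pair, $PZ_J$ is a Gaussian matrix with columns in $\hat y^\perp$. Applying (7) and taking $\eta$ small proves part 1.

By (10), every $j\in S$ whose score has magnitude below $t-\eta$ lies in $B$. Let $n_+$ count the $j\notin S$ with $|g_j|>t+\eta$. By (5), $\mathbb En_+\le se^{-\eta t}=o(s)$. If some $j\in B$ has score above $t+\eta$, then $|B|\le|F|\le n_+$.

If $s\to\infty$, then $n_+\le\eta s$ and $|a-\bar g-(t-z)|\le\eta$ with probability $1-e^{-\Omega(s)}$. Hoeffding's inequality now gives
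$$\Psi(z-2\eta)-\eta\le|B|/s\le\Psi(z+2\eta)+2\eta$$
with probability $1-e^{-\Omega(s)}$. This proves part 2.

If $s$ is fixed, then $n_+=0$ with probability tending to one. Also $\sqrt m(\|y\|-1)$ converges in law to $\mathcal N(0,1/2)$. By (9), the scores on $S$, minus $t-z$, converge in law to $Y$. Letting $\eta\to0$ proves part 3. ∎

The next lemma is the main tool. Few sets of wrong columns have nearly maximal correlation with the range of $\Phi_J$, and so all of them are typical in other respects.

For $W\subseteq\overline J$ with $|W|\le s$, write $\Phi_W=M_W+Q_W$, where $M_W$ is the projection of $\Phi_W$ onto the range of $\Phi_J$. Call $W$ *$\eta$-extremal* if $\|M_W\|^2\ge|W|/s-\eta$. The empty set is $\eta$-extremal.

**Lemma 3 (Extremal sets).** *Fix $\epsilon\in(0,1)$ and put $\eta=\epsilon^2/20$. With overwhelming probability, every $\eta$-extremal $W$ satisfies:*

1. *$\sigma_1(M_W)^2+\sigma_2(M_W)^2\le|W|/s+\epsilon$;*
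2. *$\|Q_W^*Q_W-I\|\le\epsilon$;*
3. *$\|\Phi_H^*r\|^2\le(|H|/s+\epsilon)\|r\|^2$ for all $r$ in the range of $\Phi_{J\cup W}$ and all $H\subseteq\overline{J\cup W}$ with $|H|\le Ks$.*

*Proof.* Condition on $F$ and $\Phi_J$. These determine $y$ and $\theta$, and by Lemma 2 we may assume $\theta\ge t-1$. The remaining columns are independent Gaussians, each conditioned on $\sqrt m|\langle\varphi_j,\hat y\rangle|<\theta$. This event has probability at least $1/2$. Each term in the union bounds below involves at most $(K+1)s$ columns. We may therefore compute with unconditioned Gaussians at the cost of a factor $2^{(K+1)s}=e^{o(m)}$.

By (6) and (8), property 1 holds for all $W$ with overwhelming probability. The same bounds show that the expected number of $\eta$-extremal sets is at most $e^{\eta m/2+o(m)}$.

For fixed $W$, the matrix $Q_W$ is independent of $M_W$. By (7), property 2 fails with conditional probability at most $e^{-\eta m}$. Given $\Phi_W$, the range of $\Phi_{J\cup W}$ has dimension $O(s)$. Apply (8) to the projection of $\Phi_H$ onto it, and sum over $H$ using (6). Property 3 fails with conditional probability at most $e^{-\epsilon m/2+o(m)}$. Hence the expected number of $\eta$-extremal sets violating property 2 or 3 is $e^{-\Omega(m)}$. ∎

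**Deterministic conventions.** Impose Lemma 1, part 1 of Lemma 2, and Lemma 3 for all $\epsilon=1/i$ with $2\le i\le i_0$, where $i_0\to\infty$ slowly. If $s\to\infty$, impose part 2 of Lemma 2 in the same way. The resulting event $\mathcal E$ has probability tending to one, and probability $1-o(1/s)$ if $s\to\infty$.

It suffices to analyze the greedy algorithms along an arbitrary sequence of matrices in $\mathcal E$. We pass to subsequences freely, since any counterexample sequence would have such a subsequence. In particular, every set $G$ of size $O(s)$ that we use has a *mass* $\lim|G|/s$. Let $p$ be the mass of $B$, and put $q=1-p$. If $s\to\infty$, then $p=\Psi(z)$.

For vectors and matrices, $\approx$ means that the norm of the difference tends to zero. For sets, it means that the symmetric difference has size $o(s)$. A vector $w$ has

- *level $\lambda$* on $G$ if $\sum_{j\in G}(|w_j|-\lambda s^{-1/2})^2\to0$;
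- *level at most $\lambda$* on $G$ if $\|w_H\|\le\lambda\sqrt{|H|/s}+o(1)$, uniformly over $H\subseteq G$ with $|H|\le Ks$.

By Lemma 1, if $h\approx h'$ are $O(s)$-sparse, then $\omega(h)-\omega(h')$ has level at most $0$ everywhere. So $\omega(h)$ and $\omega(h')$ have the same levels. We use two further rules.

*Selection rule.* Suppose $w$ has level $\lambda$ on $G$ and level at most $\lambda'<\lambda$ on $G'$. Then a top set of $w$ either contains all but $o(s)$ indices of $G$, or contains only $o(s)$ indices of $G'$. Otherwise there are an omitted $H\subseteq G$ and a selected $H'\subseteq G'$ of equal size and positive mass. Then $\|w_H\|\le\|w_{H'}\|$ gives $\lambda\le\lambda'$.

*Least squares rule.* Suppose $h$ is supported on $G$, with $|G|\le(K-1)s$, and has entries $O(s^{-1/2})$. Suppose $\omega(h)$ has level $0$ on $G$ and level at most a constant elsewhere. Then $\mathrm{LS}(G')\approx h$ for every $G'\approx G$. Indeed, $h'=h_{G'}$ satisfies $h'\approx h$ and $\omega(h')_{G'}\approx0$. Lemma 1 then gives $\mathrm{LS}(G')-h'=(\Phi_{G'}^*\Phi_{G'})^{-1}\omega(h')_{G'}\approx0$.

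**Lemma 4 (New wrong columns).** *Let $r$ lie in the range of $\Phi_J$, with $\|r\|\to\rho\in(0,\infty)$, and put $v=r/\|r\|$.*

1. *$\Phi^*r$ has level at most $\rho$ on $\overline J$, and level $\rho$ on some subset of $\overline J$ of size $s$.*
2. *Fix $\lambda>0$, and suppose $w-\lambda\Phi^*r$ has level at most $0$ on $\overline J$. Let $W$ be the part of a top-$s$ set of $w$ that lies in $\overline J$. Give each $j\in W$ the sign of $\langle\varphi_j,v\rangle$. Then*
$$\Phi_J^*\Phi_W\approx(\Phi_J^*v)e_W^*,\qquad\Phi_W^*\Phi_W\approx I+e_We_W^*.\tag{11}$$
3. *For this $W$, and also for $W=\emptyset$, let $r'$ be a bounded vector in the range of $\Phi_{J\cup W}$. Then $\Phi^*r'$ has level at most $\lim\|r'\|$ outside $J\cup W$.*

*Proof.* The upper bound in part 1 is Lemma 3 with $W=\emptyset$. The set $H$ in Lemma 1 contains a set $H_0\subseteq\overline J$ of size $s$. We have
$$\|\Phi_{H_0}^*v\|^2\le1+o(1),\qquad s^{-1/2}\|\Phi_{H_0}^*v\|_1\ge1-o(1).$$
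So $\Phi^*v$ has level $1$ on $H_0$.

Let $\beta$ be the mass of $W$. The sum of $|w_j|$ over $W$ is at least its sum over any $|W|$ indices of $H_0$. Dividing by $\lambda\rho\sqrt s$, and bounding the errors by Cauchy–Schwarz, gives $\langle M_W^*v,e_W\rangle\ge\beta-o(1)$. Hence
$$\|M_W^*v\|^2\ge2\langle M_W^*v,e_W\rangle-\|e_W\|^2\ge\beta-o(1).$$
Thus $W$ is eventually $\eta$-extremal for every $\eta>0$, and Lemma 3 applies with errors $o(1)$. This proves part 3.

For any unit $v'\perp v$, property 1 of Lemma 3 gives $\|M_W^*v\|^2+\|M_W^*v'\|^2\le\beta+o(1)$. It follows that $M_W^*v\approx e_W$, and that $M_W^*v'\approx0$ uniformly in $v'$. So $M_W\approx ve_W^*$. Since $Q_W^*Q_W\approx I$ and $\Phi_J^*Q_W=0$, we obtain (11). ∎

The last lemma is a local version of the standard arguments of [1], [4], [6]. Put $E_n=\|x^n-x\|$.

**Lemma 5 (Completing the reconstruction).** *There are constants $C_1$ and $E_*>0$ such that the following hold on $\mathcal E$ for large $N$.*

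1. *For SP, STP and CoSaMP, $E_n\le C_1\|x_{S\setminus\tilde S^n}\|$.*
2. *For all four algorithms and $n\ge1$, $E_n\le E_*$ implies $E_{n+1}\le E_n/2$.*

*Consequently, if $E_2\to0$, then eventually $x^n=x$ for all $n\ge4+\log_2s$.*

*Proof.* For $|G|\le(K-1)s$, comparing $\mathrm{LS}(G)$ with $x_G$ and using Lemma 1 gives
$$\|\mathrm{LS}(G)-x\|\le C^2\|x_{S\setminus G}\|.\tag{12}$$
If $U$ is a top-$s$ set of $w$, then $\|w_U-w\|\le\|x-w\|$ and $\|w_{S\setminus U}\|\le\|w_{U\setminus S}\|$. Therefore
$$\|w_U-x\|\le2\|w-x\|,\qquad\|x_{S\setminus U}\|\le\sqrt2\,\|(w-x)_{S\cup U}\|.\tag{13}$$
These give $\|u^n-x\|\le2C^2\|x_{S\setminus\tilde S^n}\|$. In step 6 we have $w-x=(\mu\Phi^*\Phi-I)(x-u^n)$. On any $2s$ indices this vector has norm at most $(1+\mu C^2)\|u^n-x\|$. Applying (13) and (12) again proves part 1.

Let $k=|S\setminus S^n|=|S^n\setminus S|$, so that $k\le sE_n^2$. Put $D=S\setminus\tilde S^{n+1}$ and $\omega=\omega(x^n)$. We claim that some $H$ disjoint from $S\cup S^n$ satisfies $|H|\le k$ and $\|\omega_D\|\le\|\omega_H\|$.

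- If $\alpha\ge2$ or $\Delta S\cap S^n=\emptyset$, then $\Delta S$ has at least $s-k+|D|\ge|D|$ indices outside $S\cup S^n$. Take $|D|$ of them.
- Otherwise $\alpha=1$ and $\Delta S$ meets $S^n$, where $\omega$ vanishes. Then $\omega_D=0$, and we take $H=\emptyset$.

Fix a small $\epsilon$. If $2E_n^2\le\epsilon^2/20$, part 2 of Lemma 1 applies to $S\cup S^n\cup H$. It gives $\|\omega_H\|\le\epsilon E_n$ and $\|\omega_D-x_D\|\le\epsilon E_n$. Hence $E_{n+1}\le2C_1\epsilon E_n\le E_n/2$.

For HTP, $w-x=(\Phi^*\Phi-I)(x-x^n)$. By (13), $|S^{n+1}\setminus S|\le2(1+C^2)^2sE_n^2$. If $E_n$ is small, part 2 of Lemma 1 applies to $S\cup S^n\cup S^{n+1}$. Then (12) and (13) give $E_{n+1}\le\sqrt2C^2\epsilon E_n\le E_n/2$.

Finally, $sE_n^2<1$ forces $S^n=S$, and then $x^{n+1}=x$. ∎

### B. Proof of Theorem 1

**1) $\ell_1$ minimization.** Suppose $x$ solves (1). Then some $\xi$ satisfies $\Phi_S^*\xi=\mathbf 1$ and $\|\Phi^*\xi\|_\infty\le1$. Since $\langle\xi,y\rangle=\sqrt s$, we can write $\xi=(\sqrt s/\|y\|)(\hat y+w)$ with $w\perp\hat y$. In the notation of the proof of Lemma 2,
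$$|g_j+\sqrt m\langle P\varphi_j,w\rangle|\le a\qquad(j\notin S).$$
If $a\le t-\eta$, then each of the $4m$ indices supplied by (10) satisfies $\langle\operatorname{sgn}(g_j)P\varphi_j,w\rangle<0$.

Given $(y,g)$, these $4m$ vectors are independent isotropic Gaussians in dimension $m-1$. By Wendel's theorem [18], they lie in a common open half-space through the origin with probability
$$\mathbb P\big(\mathrm{Bin}(4m-1,\tfrac12)\le m-2\big)=e^{-\Omega(m)}.$$
If $z>0$, then $a\le t-\eta$ with high probability for some fixed $\eta>0$. This proves failure.

For success we use [3, Corollary 3.3 and Proposition 3.6]. Let $w_0^2=\mathbb E\operatorname{dist}^2(g,t\,\partial\|x\|_1)$. If $w_0\le\sqrt{m-1}$, then $x$ is the unique solution with probability at least $1-\exp(-(\sqrt{m-1}-w_0)^2/2)$. By (5),
$$w_0^2=s(1+t^2)+(N-s)\,\mathbb E(|g_1|-t)_+^2\le s(t^2+1+2t^{-2}).$$
For $z<0$ this gives $\sqrt{m-1}-w_0\ge(|z|-o(1))\sqrt s$, as required.

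**2) The least squares solutions.** Let $\alpha=1$ and $p\in(0,1]$. The sets $A,B,F$ have masses $q,p,p$. Write
$$c=\frac1{1+p^2},\qquad R=R(p)=\sqrt{pc},\qquad\kappa=\frac cR=\frac Rp.$$
Note that $c>R$ if and only if $p<p_3$. For bounded $h$ supported on $J$, Lemma 2 gives
$$\omega(h)_J\approx\Gamma(x-h)=e_J-h-\langle e_J,h\rangle e_J+\langle x,h\rangle x.\tag{14}$$
Residual norms are computed from $\|y-\Phi h\|^2=\langle\omega(h),x-h\rangle$.

Put $\bar x=c(e_A+pe_F)$ and $r=y-\Phi\bar x$. By (14), $\omega(\bar x)_J\approx ce_B$, and hence $\|r\|\to R$. The least squares rule gives $\mathrm{LS}(T')\approx\bar x$ for every $T'\approx T$.

Let $W$ be any set obtained from this $r$ as in Lemma 4, and let $\beta$ be its mass. Since $\Phi_J^*v\approx\kappa e_B$, (11) gives, for bounded $d$ and bounded $h$ supported on $J$,
$$\begin{aligned}\omega(h+de_W)_J&\approx\Gamma(x-h)-\kappa\beta d\,e_B,\\ \omega(h+de_W)_W&\approx\big(\kappa\langle e_B,x-h\rangle-(1+\beta)d\big)e_W.\end{aligned}\tag{15}$$

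Table II follows by substitution in (15) and the least squares rule. In its last two rows, $D$ has the same mass $\beta$ as $W$, and we use $\Gamma h=h+\langle x,h\rangle e_F$ for $h$ supported on $S$. The constants in the last row are
$$d=\frac{\kappa\beta}{1+\beta-\kappa^2\beta(p-\beta)},\qquad f=\kappa\beta d=\frac{\kappa^2\beta^2}{1+(1-c)\beta+\kappa^2\beta^2}.$$
In each row $\omega$ has level $0$ on the support. By Lemma 4, its level outside $J\cup W$ is at most the limiting residual norm.

**Table II. Limiting least squares solutions**

| | Support | Solution | Other levels of $\omega$ on $J$ | Squared residual norm |
|---|---|---|---|---|
| (a) | $T\cup W$, $\beta=1$ | $\bar x+\frac R2e_W$ | $c/2$ on $B$ | $R^2/2$ |
| (b) | $W$, $\beta=1$ | $\frac R2e_W$ | $1$ on $T$; $1-c/2$ on $B$ | $1-R^2/2$ |
| (c) | $(S\setminus D)\cup W$, $D\subseteq A$ | $e_{S\setminus D}$ | $1$ on $D$; $\beta$ on $F$ | $\beta$ |
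| (d) | $(S\setminus D)\cup W$, $D\subseteq B$ | $e_{S\setminus D}-fe_{B\setminus D}+de_W$ | $1-f$ on $D$; $\beta+f(p-\beta)$ on $F$ | $\beta(1-f)$ |

Whenever $u\approx\bar x$ is $s$-sparse, the vector $u+\mu\,\omega(u)$ has levels
$$c\ \text{ on }A,\qquad pc=R^2\ \text{ on }F,\qquad\mu c\ \text{ on }B,\qquad\text{at most }\mu R\ \text{ on }\overline J.\tag{16}$$
By Lemma 4, the last level is attained on $s$ indices of $\overline J$. In the first iteration of STP we have $u^1=\mathrm{LS}(T)\approx\bar x$, so (16) applies.

**3) Success.** By Lemma 5 it suffices to prove $E_2\to0$.

For HTP with $p<p_3$, use (16) with $\mu=1$. The level $c$ on $S$ exceeds all other levels. So $S^2\approx S$, and (12) gives $E_2\to0$.

For SP and STP, we show that $\omega(x^1)$ has a strictly higher level on some set $D\approx S\setminus S^1$ than elsewhere. By the selection rule, step 1 of the second iteration then selects all but $o(s)$ indices of $D$. Part 1 of Lemma 5 gives $E_2\to0$. There are three cases.

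*Case 1: $p<p_3$ and $\mu\le p$.* In (16), $A$ is strictly highest and $F$ is strictly above $\overline J$. Hence $S^1\approx T'$ for a set $A\subseteq T'\subseteq J$ of mass 1. The set $D=S\setminus T'$ has mass $p'\le p$. With $c'=1/(1+p'^2)$, equation (14) gives
$$x^1\approx c'(e_{S\cap T'}+p'e_{T'\setminus S}).$$
The levels of $\omega(x^1)$ are $c'$ on $D$, $p'c'$ on $F\setminus T'$, zero on $T'$, and at most $R(p')$ on $\overline J$. Since $p'<p_3$, the first is strictly largest.

*Case 2: $p<p_3$ and $\mu>p$.* In (16), both $A$ and $B$ are strictly above $F$, and $B$ is strictly above $\overline J$. So, up to $o(s)$ indices, $S^1$ contains $B$ and avoids $F$. Row (c) applies with $\beta\le q<1$. The level $1$ on $D$ exceeds both $\beta$ and $\sqrt\beta$.

*Case 3: $p_3\le p<p_4$ and $R<\mu<R/p$.* Now $c>\mu R\ge\mu c$ and $\mu R>R^2$. So, up to $o(s)$ indices, $S^1$ contains $A$ and avoids $F$. Row (d) applies with $\beta\le p$. As $f$ increases with $\beta$,
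$$f\le\frac p{(1+p)(1+p^2)}<1-p,$$
where the last inequality is equivalent to $p^4+p<1$. Thus $1-f>p\ge\beta$. It follows that $1-f$ exceeds both $\beta+f(p-\beta)$ and $\sqrt{\beta(1-f)}$.

These cases cover all the success conditions in the theorem.

**4) Stalling.** Let $p>\max\{p_3,b(\mu)\}$. Then $R>c\ge R^2>R/2$, and either $\mu<R$ or $\mu>R/p$. We show by induction that $u^n\approx\bar x$ for every fixed $n$. This holds for $n=1$. Suppose it holds for $n$.

- If $\mu<R$, then (16) gives $S^n\approx T$, so $x^n\approx\bar x$. Since $R>c$, the next step 1 selects $\Delta S\approx W$, where $W$ is as in Lemma 4 and has mass 1.
- If $\mu>R/p$, the level $\mu R$ is strictly highest in (16). So $S^n\approx W$ for such a set $W$. By row (b), the next step 1 selects $\Delta S\approx T$.

In both cases $\tilde S^{n+1}\approx T\cup W$, and row (a) gives $\tilde x^{n+1}\approx\bar x+\frac R2e_W$. Since $c\ge R^2>R/2$, pruning gives $U^{n+1}\approx T$ and $u^{n+1}\approx\bar x$.

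For HTP with $p>p_3$ we have $1>R/p$. By (16), a support $\approx T$ is followed by a support $\approx W$. By row (b) and $R/2<1$, that support is followed by one $\approx T$.

In every case $(x^n)_B\approx0$. Hence $E_n^2\ge p-o(1)>2/3$ for each fixed $n$. ∎

### C. Proof of Theorem 2

Since $s$ is fixed, we may take $|B|/s=p$ to be constant along the subsequence. As $p_3$ is irrational, $p\ne p_3$. By part 3 of Lemma 2, it suffices to prove reconstruction for $p<p_3$ and permanent failure for $p>p_3$.

If $p=0$, then $T=S$ and $x^1=x$. If $0<p<p_3$, part 3 of Appendix B applies.

Let $p>p_3$. For sets, $\approx$ now means equality for large $N$. If $\mu\le p_3$, then $\mu<R$, and part 4 of Appendix B gives $S^1=S^2=T$. The iteration therefore stays at $T\ne S$. For HTP the same part gives $S^3=S^1=T$ and $S^2\cap S=\emptyset$, so HTP cycles forever.

It remains to treat STP with $\mu\ge1>R/p$. Here $W$ may change between iterations, so we need a contraction. We claim that for a small constant $\delta>0$ and all large $N$, the conditions
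$$U^n=T,\qquad\|u^n-\bar x\|\le\delta\tag{17}$$
imply both $S^n\cap S=\emptyset$ and (17) for $n+1$. Since (17) holds for $n=1$, the claim gives permanent failure.

To prove the claim, take any sequence $u=\bar x+h$ with $h$ supported on $T$ and $\|h\|\le\delta$. Put $r'=r-\Phi h$, $v'=r'/\|r'\|$ and $\rho=\lim\|r'\|$. Since $\Phi_T^*r\approx0$,
$$\langle r',r\rangle\to R^2,\qquad R\le\rho\le R+C\delta.$$
The comparisons in (16) are strict and $s$ is fixed. So, for small $\delta$, step 6 selects a set $W\subseteq\overline J$ of size $s$, and Lemma 4 applies to it with $r'$ in place of $r$.

By (11), $\mathrm{LS}(W)\approx\frac12\langle v',y\rangle e_W$. Its correlations on $J$ and its residual norm differ from those in row (b) by $O(\delta)+o(1)$. Hence the next step 1 selects $T$.

Put $\lambda=R^2/(R^2+\rho^2)\le1/2$ and $h'=\bar x+\lambda h+\lambda\rho e_W$. Using (11) and $r-\lambda\Phi h=(1-\lambda)r+\lambda r'$, we get
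$$\omega(h')_T\approx(1-\lambda)\Phi_T^*r\approx0,\qquad\omega(h')_W\approx\Big((1-\lambda)\frac{R^2}\rho-\lambda\rho\Big)e_W=0.$$
So $\mathrm{LS}(T\cup W)\approx h'$. Since $\lambda\rho\le R/2<R^2$, pruning returns $T$ when $\delta$ is small. The new pruned vector is within $\delta/2+o(1)$ of $\bar x$. The sequence $u$ was arbitrary, so the claim holds uniformly in $n$.

We turn to $\ell_1$ minimization. The variable $a-t$ converges in law to $\mathcal N(-z,1/(2s))$. Part 1 of Appendix B shows that (1) fails on $\{a\le t-\eta\}$, up to an event of vanishing probability.

For the converse, take $\xi=\Phi_S(\Phi_S^*\Phi_S)^{-1}\mathbf 1$. By the Schur complement formula, $s/\|\xi\|^2$ is the squared distance from $y$ to the subspace $\{\Phi h:\operatorname{supp}h\subseteq S,\ h\perp x\}$. This subspace has dimension $s-1$ and is independent of $y$. Hence $\sqrt m/\|\xi\|=a+o(1)$ in probability. The columns outside $S$ are independent of $\xi$, so (5) gives
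$$\|\Phi_{\overline S}^*\xi\|_\infty\le(t+\eta/2)\|\xi\|/\sqrt m$$
with probability tending to one. On $\{a\ge t+\eta\}$ the right side is below 1, up to an event of vanishing probability. Then $\xi$ certifies that $x$ is the unique solution of (1). Letting $\eta\to0$ gives the limit $\Psi(-z\sqrt{2s})$. ∎

### D. Proof of Theorem 3

Now $F$ has mass $\alpha-q$, and (14) still holds. Put
$$\Lambda=1+(\alpha-1)p,\qquad\nu=\frac1{\Lambda+p^2}=\frac1{1+(\alpha-q)p}.$$
By (14) and the least squares rule, $\tilde x^1\approx\nu(e_A+pe_F)$. Since $p<1$, pruning keeps, up to $o(s)$ indices, the set $A$ and a set $F'\subseteq F$ of mass $p$. Thus $x^1\approx\nu(e_A+pe_{F'})$.

By (14) again,
$$\omega(x^1)_J\approx\nu\big(\Lambda e_B+(\Lambda-1)e_{A\cup F'}+(\Lambda-q)e_{F\setminus F'}\big).$$
Taking the inner product with $x-x^1$ gives
$$\|y-\Phi x^1\|^2\to\nu(\Lambda-q)-\nu^2(\Lambda-1)(q+p^2)=\nu^2\big(\Lambda^2-q(2\Lambda-1)+p^3\big).$$
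The hypothesis says that $q(2\Lambda-1)>p^3$. By Lemma 4, the level on $\overline J$ is therefore strictly below $\nu\Lambda$, and so $B$ has the strictly highest level. Hence $\tilde S^2$ contains all but $o(s)$ indices of $S$. Lemma 5 completes the proof. ∎

## References

[1] C.-B. Song, S.-T. Xia and X.-J. Liu, "Subspace thresholding pursuit: A reconstruction algorithm for compressed sensing," arXiv:1311.0121.

[2] D. L. Donoho and J. Tanner, "Counting faces of randomly projected polytopes when the projection radically lowers dimension," *J. Amer. Math. Soc.*, vol. 22, 2009.

[3] V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

[4] W. Dai and O. Milenkovic, "Subspace pursuit for compressive sensing signal reconstruction," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[5] D. Needell and J. A. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, 2009.

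[6] S. Foucart, "Hard thresholding pursuit: An algorithm for compressive sensing," *SIAM J. Numer. Anal.*, vol. 49, 2011.

[7] J. D. Blanchard, C. Cartis, J. Tanner and A. Thompson, "Phase transitions for greedy sparse approximation algorithms," arXiv:1004.1821.

[8] C. Cartis and A. Thompson, "A new and improved quantitative recovery analysis for iterative hard thresholding algorithms in compressed sensing," arXiv:1309.5406.

[9] D. L. Donoho, I. Johnstone and A. Montanari, "Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising," arXiv:1111.1041.

[10] K. Takeuchi, "Generalized approximate message-passing for compressed sensing with sublinear sparsity," arXiv:2409.06320.

[11] D. Gamarnik and I. Zadik, "High dimensional linear regression using lattice basis reduction," in *Proc. NeurIPS*, 2018.

[12] A. Maleki and D. L. Donoho, "Optimally tuned iterative reconstruction algorithms for compressed sensing," arXiv:0909.0777.

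[13] J. D. Blanchard and J. Tanner, "Performance comparisons of greedy algorithms in compressed sensing," *Numer. Linear Algebra Appl.*, vol. 22, 2015.

[14] D. L. Donoho, Y. Tsaig, I. Drori and J.-L. Starck, "Sparse solution of underdetermined systems of linear equations by stagewise orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[15] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[16] D. Gamarnik and I. Zadik, "High-dimensional regression with binary coefficients. Estimating squared error and a phase transition," arXiv:1701.04455.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[18] J. G. Wendel, "A problem in geometric probability," *Math. Scand.*, vol. 11, 1962.
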